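\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tpi}{\tilde\pi}
\newcommand{\ttau}{\tilde\tau}

\title{Multiple Stopping Time POMDPs:\\
Structural Results by an Exchange of Stopping Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the structure theorem of Krishnamurthy, Aprem
and Bhatt for stopping a hidden Markov chain up to $L$ times. The hypotheses are
theirs: the transition matrix $P$ and the observation kernel are totally positive
of order~2, only stops are rewarded, and $(I-\rho P)r$ is decreasing, where $r$ is
the reward vector and $\rho$ the discount factor. The policy given by Bellman's
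equation then has three properties:
i)~It is monotone in the likelihood ratio order.
ii)~Its stopping and continue sets are connected and separated by a threshold curve.
iii)~Its stopping sets grow with the number of stops left.
This policy is optimal for $\rho<1$. For $\rho=1$ we require all stops to occur in
finite time, and the policy is optimal provided that optimal policies exist;
neither proviso can be dropped. The proof runs two copies of the filter on common
random numbers and gives the earlier of their two $j$th stops to the copy with the
larger belief. It uses no value iteration and no case analysis.
\end{abstract}

\section{Introduction}

In a multiple stopping time problem, a decision maker watches a random process and
collects a reward at up to $L$ instants of its choosing. If the process is a Markov
chain seen through noise, this is a partially observed Markov decision process
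(POMDP). Its state consists of the posterior distribution of the chain, called the
belief, and the number of stops left. Such models are used to place advertisements
in live video~\cite{KAB} and to time defensive actions in computer
networks~\cite{HS}. Optimal policies are expensive to compute, so it helps to know
their shape in advance.

Krishnamurthy, Aprem and Bhatt~\cite[Theorem~1]{KAB} determined this shape under
total positivity of the dynamics and a monotonicity condition on the reward. This
paper proves their theorem by a different and shorter argument.

\subsection*{Main results and Organization}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:structure} states
the results, both of which assume (A1)--(A3) of Section~\ref{sec:assumptions}.

\emph{1. Threshold structure:} Theorem~\ref{thm:main} is the theorem of~\cite{KAB}.
The policy given by Bellman's equation is monotone, its stopping and continue sets
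are connected, and its stopping sets are nested. In the undiscounted case we
require finite stopping times, and optimality of the policy is conditional on the
existence of optimal policies. Both points are taken for granted in~\cite{KAB},
and Remark~\ref{rem:undiscounted} shows that they are needed.

\emph{2. An exchange inequality:} Proposition~\ref{prop:exchange} says that the
advantage of stopping over continuing increases with the belief and with the number
of stops left. Theorem~\ref{thm:main} is read off from it. The proposition is
proved by one rearrangement of two stopping schedules.

The proof in~\cite{KAB} follows value iteration from a specially chosen starting
point. It shows that the value function is monotone, that the marginal value of a
stop decreases with the number of stops (four regions), that the stopping sets nest
at every iteration, and that marginal value minus reward is monotone (six cases).
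The exchange replaces all four steps. What remains are two standard facts, a
verification lemma and the monotonicity of the filter, and we prove both in
Appendix~\ref{app:prelim}. The exchange itself is in Appendix~\ref{app:proof}. The
only outside results used are Bellman's equation and optional sampling at bounded
stopping times.

\subsection*{Context and Related Literature}

Nakai~\cite{Nakai} proved nestedness for a partially observed chain over a finite
horizon, and~\cite{KAB} added the threshold curves and the infinite horizon.
Diminishing marginal values also appear in the theory of multiple exercise
options~\cite{MH}. Recently Ano~\cite[Lemma~3.4 and Proposition~3.5]{Ano} obtained
thresholds and nested exercise regions for finite horizon options on a fully
observed random walk, by writing the marginal value as a median of three terms.
That argument is again a backward induction on marginal values, which we avoid.

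The ingredients of our proof are known. Monotonicity of the filter is classical;
see Lovejoy~\cite{Lovejoy} and~\cite[Chapter~10]{K16}. Order preserving couplings
of Markov chains go back to Kamae, Krengel and O'Brien~\cite{KKO}, and couplings
are used for single stopping problems in~\cite{AJO,Hobson}. For a single stop, it
is known that a monotone one-step gain leads to a monotone stopping
region~\cite{JL,OO}. Replacing two decisions by their minimum and maximum is the
basic device of lattice programming~\cite{Topkis}. Our contribution is to apply
this device to entire stopping schedules of two coupled filters, which yields
monotonicity and nestedness together. To our knowledge the theorem has not been
proved in this way before.

\section{Multiple stopping and dynamic programming}\label{sec:model}

This section recalls the model of~\cite{KAB} and defines the policy to be studied.

\subsection{POMDP Formulation}

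\emph{1. State dynamics:} $X_t$, $t\ge0$, is a Markov chain on $\{1,\dots,S\}$,
$S\ge2$, with transition matrix $P$ and initial distribution $\pi_0$.

\emph{2. Observations:} At each time $t\ge1$ a real observation $Y_t$ is drawn from
the mass function or density $B(X_t,\cdot)$. For densities, sums over observations
are to be read as integrals.

\emph{3. Actions and reward:} At each time $t\ge0$ the decision maker stops
($u=1$) or continues ($u=2$), without affecting the chain. A stop earns
$\rho^t r(X_t)$, where $0\le\rho\le1$, and continuing earns nothing. This is the
normalization in which the theorem is stated in~\cite[Section~3]{KAB}.

\emph{4. Schedules:} A \emph{schedule} with $l$ stops is a sequence
$\tau=(\tau_1,\dots,\tau_l)$ of stopping times of the observations with
$0\le\tau_1<\dots<\tau_l$. (We number the stops chronologically.) If $\rho<1$, a
final block of the $\tau_j$ may equal $\infty$; these stops are unused and earn
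nothing. If $\rho=1$, the $\tau_j$ must be almost surely finite, in line with the
understanding in~\cite[footnote~7]{KAB} that the problem terminates.

\subsection{Belief State Formulation}

Let $\Pi$ be the simplex of probability vectors on $\{1,\dots,S\}$, with vertices
$e_1,\dots,e_S$. The belief $\pi_t\in\Pi$ is the law of $X_t$ given
$Y_1,\dots,Y_t$. Given the past, $Y_{t+1}$ has law $\sigma(\pi_t,\cdot)$ and
$\pi_{t+1}=T(\pi_t,Y_{t+1})$, where
\begin{equation}\label{eq:filter}
\sigma(\pi,y)=\sum_i B(i,y)\,(P'\pi)(i),\qquad
T(\pi,y)(i)=\frac{B(i,y)\,(P'\pi)(i)}{\sigma(\pi,y)} ,
\end{equation}
and a prime denotes transposition. In particular, the conditional mean of
$\pi_{t+1}$ is $P'\pi_t$. The expected reward of a schedule is
\[
J(\tau)=\E\sum_{j=1}^l R_{\tau_j},\qquad R_t=\rho^t\,r'\pi_t,\qquad R_\infty=0 .
\]

\subsection{Stochastic Dynamic Programming}\label{sec:dp}

Let $Q(\pi,l,u)$ be the supremum of $J(\tau)$, for $\pi_0=\pi$, over schedules with
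$l\ge1$ stops and first action $u$. Thus $u=1$ means $\tau_1=0$, and $u=2$ means
$\tau_1>0$. Put $V(\pi,l)=\max_u Q(\pi,l,u)$, and $V=Q=0$ for $l=0$.

These suprema may be taken over bounded schedules: replace $\tau_j$ by
$\min\{\tau_j,n+j\}$ and let $n\to\infty$. The reward of a bounded schedule is
linear in $\pi$, with coefficients of modulus at most $l\max_i|r(i)|$. Hence $Q$
and $V$ are bounded and continuous in $\pi$. Conditioning on $Y_1$ gives Bellman's
equation~\cite[eq.~(9)]{KAB}:
\begin{equation}\label{eq:bellman}
\begin{aligned}
Q(\pi,l,1)&=r'\pi+\rho\sum_y V(T(\pi,y),l-1)\,\sigma(\pi,y),\\
Q(\pi,l,2)&=\rho\sum_y V(T(\pi,y),l)\,\sigma(\pi,y).
\end{aligned}
\end{equation}
Define the policy $\mu^*$ by $\mu^*(\pi,l)=1$ if $Q(\pi,l,1)\ge Q(\pi,l,2)$, and
$\mu^*(\pi,l)=2$ otherwise.

\section{Optimal Multiple Stopping: Structural results}\label{sec:structure}

\subsection{Definitions}

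The stopping set is $S^l=\{\pi:\mu^*(\pi,l)=1\}$, with $S^0=\emptyset$, and the
continue set is $C^l=\Pi\setminus S^l$.

For nonnegative functions $a,b$ on a subset of $\mathbb R$, the monotone likelihood
ratio (MLR) relation $a\ge_r b$ means that
\[
a(i)\,b(j)\ge a(j)\,b(i)\qquad\text{for all } i<j .
\]
As in~\cite{KAB}, $e_1$ is the largest belief and $e_S$ is the smallest. A
nonnegative kernel $M$ is totally positive of order~2 (TP2) if
$M(\cdot,y)\ge_r M(\cdot,z)$ whenever $y<z$.

For $i\in\{1,S\}$ let $\mathcal H_i=\{\bar\pi\in\Pi:\bar\pi(i)=0\}$. The line
$\mathcal L(e_i,\bar\pi)$ is the segment from $\bar\pi\in\mathcal H_i$ to $e_i$,
ordered by $\ge_r$.

\subsection{Assumptions}\label{sec:assumptions}

\begin{itemize}[leftmargin=3em]
\item[(A1)] $P$ is TP2.
\item[(A2)] $B$ is TP2.
\item[(A3)] $\bar r=(I-\rho P)r$ satisfies $\bar r(1)\ge\dots\ge\bar r(S)$.
\end{itemize}

\emph{Discussion of Assumptions:} These are the assumptions of~\cite{KAB}. The
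first two allow ordered beliefs to be kept ordered forever. The number $\bar r'\pi$
is the gain from making one stop now instead of one step later, so (A3) says that
a larger belief loses more by waiting.

\subsection{Main Result: Optimality of Threshold policies}

\begin{theorem}[{\cite[Theorem~1]{KAB}}]\label{thm:main}
Assume \textup{(A1)--(A3)}. For each $l=1,\dots,L$ the following hold.
\begin{enumerate}[label=\textup{\Alph*.}]
\item If $\pi\ge_r\tpi$, then $\mu^*(\pi,l)\le\mu^*(\tpi,l)$. In particular,
$\mu^*(\cdot,l)$ is decreasing on all lines $\mathcal L(e_1,\bar\pi)$ and
$\mathcal L(e_S,\bar\pi)$.
\item Each of $S^l$ and $C^l$ is connected (possibly empty). If $S^l\ne\emptyset$,
each $\bar\pi\in\mathcal H_1$ has a threshold $\gamma_l(\bar\pi)\in[0,1]$ such
that, for $0\le\gamma\le1$,
\[
(1-\gamma)\bar\pi+\gamma e_1\in S^l\iff\gamma\ge\gamma_l(\bar\pi).
\]
The threshold points form the switching curve $\Gamma_l$, which divides $\Pi$ into
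$S^l$ and $C^l$.
\item $S^{l-1}\subset S^l$.
\end{enumerate}
The policy $\mu^*$ is optimal if $\rho<1$. If $\rho=1$, it is optimal provided that
an optimal schedule exists for every initial belief and every $l\le L$.
\end{theorem}

All three parts come from one inequality.

\begin{proposition}[Exchange inequality]\label{prop:exchange}
Assume \textup{(A1)--(A3)}. If $\pi\ge_r\tpi$ and $l\ge m\ge1$, then
\begin{equation}\label{eq:exchange}
Q(\pi,l,2)+Q(\tpi,m,1)\ \le\ Q(\pi,l,1)+Q(\tpi,m,2).
\end{equation}
\end{proposition}

Proposition~\ref{prop:exchange} and Theorem~\ref{thm:main} are proved in
Appendix~\ref{app:proof}.

\emph{Discussion:} Picture two decision makers whose beliefs stay ordered. On the
left of~\eqref{eq:exchange}, the one with the larger belief waits while the other
stops. For each $j$, hand the earlier of their two $j$th stops to the first and the
later to the second. By (A3), their total expected reward does not fall. Their
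first actions have been swapped, which gives the right side. Any extra stops of the
first decision maker stay where they are, so nestedness needs no separate argument.

\begin{remark}[The case $\rho=1$]\label{rem:undiscounted}
Neither proviso can be dropped. Take $S=2$ and $L=1$; both examples below satisfy
(A1)--(A3).

(i) Let all entries of $P$ be $1/2$, let $r=(1,0)'$, and let $B(i,\cdot)$ be
Gaussian with mean $i$ and variance $1$. The numbers $\pi_t(1)$, $t\ge1$, are
i.i.d., less than $1$, and have essential supremum $1$. So $V=1$, and no schedule
attains this value unless $\pi_0=e_1$.

(ii) Let $P=I$ and $r=(-1,1)'$, with constant observations. If the stop could be
left unused, every optimal policy would stop at $e_2$ and continue at $e_1$,
contrary to part~A. When $r\ge0$, however, allowing unused stops leaves $Q$
unchanged, by the truncation in Section~\ref{sec:dp}.
\end{remark}

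\begin{remark}[Rewards that depend on $l$]\label{rem:ldep}
Let the reward vector be $r_l$ when $l$ stops are left, and suppose that each
$\bar r_l=(I-\rho P)r_l$ is decreasing. The same proof gives parts A and B. It
gives part C if also $\bar r_1\le\dots\le\bar r_L$ entrywise; see the end of
Appendix~\ref{app:exchange}. Some such condition is needed: for $\rho=0$,
$r_1\equiv1$ and $r_2\equiv-1$, we have $S^1=\Pi$ and $S^2=\emptyset$.
\end{remark}

\section{Conclusion}

Under (A1)--(A3), the difference between the rewards of two ordered, coupled filters
is a supermartingale. Sorting their stopping times therefore cannot reduce their
total expected reward. The monotonicity, threshold and nesting properties
of~\cite{KAB} all follow from this observation.

\appendix
\section{Preliminaries}\label{app:prelim}

\subsection{Verification}

Call a filtration $(\F_t)$ \emph{admissible} if $\pi_t$ is adapted and, given
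$\F_t$, the belief $\pi_{t+1}$ has the law of $T(\pi_t,Y)$ with
$Y\sim\sigma(\pi_t,\cdot)$. The filtration of the observations is admissible. The
first lemma says that no other admissible filtration gives an advantage.

\begin{lemma}\label{lem:verify}
Let $\tau$ be a schedule of $l$ stopping times of an admissible filtration, with
first action $u$. Then $J(\tau)\le Q(\pi_0,l,u)$. Moreover, $\mu^*$ is optimal
under the conditions at the end of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Let $l_t$ be the number of stops left before the action $u_t$ at time $t$. The
process $M_t=\sum_{j:\tau_j<t}R_{\tau_j}+\rho^tV(\pi_t,l_t)$ is bounded, starts at
$V(\pi_0,l)$ and converges almost surely to $\sum_jR_{\tau_j}$. Computing
$\E[M_t-M_{t+1}\mid\F_t]$ from~\eqref{eq:bellman} and summing over $t$ gives
\begin{equation}\label{eq:regret}
V(\pi_0,l)-J(\tau)=\sum_{t\ge0}\rho^t\,\E\big[V(\pi_t,l_t)-Q(\pi_t,l_t,u_t)\big].
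\end{equation}
All terms are nonnegative. Keeping only the term $t=0$ proves the inequality.

Under $\mu^*$ all terms vanish, so $\mu^*$ is optimal whenever it defines a
schedule. This is automatic for $\rho<1$. For $\rho=1$, \eqref{eq:regret} shows
that an optimal schedule has $\pi_{\tau_1}\in S^l$ almost surely. If optimal
schedules always exist, each $S^l$ is therefore reached in finite time from every
belief, and $\mu^*$ makes all its stops in finite time.
\end{proof}

\subsection{MLR dominance and coupling}

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and let $\F_t$ be
generated by $U_1,\dots,U_t$. From any initial belief, generate the filter by
taking $Y_{t+1}$ to be the $U_{t+1}$-quantile of $\sigma(\pi_t,\cdot)$ and setting
$\pi_{t+1}=T(\pi_t,Y_{t+1})$. The observations then have the correct law, and
$(\F_t)$ is admissible.

\begin{lemma}\label{lem:couple}
Assume \textup{(A1)} and \textup{(A2)}. Generate $\pi_t$ and $\tpi_t$ from
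$\pi\ge_r\tpi$ with the same $U_1,U_2,\dots$. Then, almost surely,
$\pi_t\ge_r\tpi_t$ and $c'\pi_t\ge c'\tpi_t$ for all $t$ and all decreasing
vectors $c$.
\end{lemma}

\begin{proof}
For any $a,b,f,g\in\mathbb R^S$, expanding the products gives the Binet--Cauchy
identity
\[
(a'f)(b'g)-(a'g)(b'f)=\sum_{i<j}(a_ib_j-a_jb_i)(f_ig_j-f_jg_i).
\]
Let $a\ge_r b$ be beliefs. Taking $f=c$ and $g\equiv1$ shows that $c'a\ge c'b$.
Taking for $f,g$ two columns of a TP2 kernel $M$ shows that $M'a\ge_r M'b$.

It remains to show that one step preserves the order. Put $p=P'\pi$ and
$\tilde p=P'\tpi$. By (A1), $p\ge_r\tilde p$, and then
$\sigma(\pi,\cdot)\ge_r\sigma(\tpi,\cdot)$ by (A2). Let $F,\tilde F$ be the
distribution functions of these two laws. Summing
$\sigma(\pi,y)\sigma(\tpi,z)\ge\sigma(\pi,z)\sigma(\tpi,y)$ over $y\le x<z$ gives
$F(1-\tilde F)\ge(1-F)\tilde F$ at every $x$, that is, $F\ge\tilde F$. Hence the
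quantiles satisfy $Y_1\le\tilde Y_1$. Finally, for $y\le z$ and $i<j$, (A2) and
$p\ge_r\tilde p$ give
\[
B(i,y)p(i)\cdot B(j,z)\tilde p(j)\ \ge\ B(j,y)p(j)\cdot B(i,z)\tilde p(i).
\]
Take $y=Y_1$ and $z=\tilde Y_1$, and divide by the normalizers
in~\eqref{eq:filter}, which are almost surely positive. This gives
$\pi_1\ge_r\tpi_1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:exchange} and Theorem~\ref{thm:main}}
\label{app:proof}

\subsection{Proof of Proposition~\ref{prop:exchange}}\label{app:exchange}

Couple the filters started at $\pi$ and $\tpi$ as in Lemma~\ref{lem:couple}, and
mark quantities of the second one with a tilde. The reward gap
$Z_t=R_t-\tilde R_t$ is a supermartingale. Indeed, the next beliefs have
conditional means $P'\pi_t$ and $P'\tpi_t$, so (A3) and Lemma~\ref{lem:couple} give
\begin{equation}\label{eq:super}
Z_t-\E[Z_{t+1}\mid\F_t]=\rho^t\,\bar r'(\pi_t-\tpi_t)\ \ge\ 0 .
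\end{equation}

Take any bounded schedule $\tau$ for the first filter, with $l$ stops and
$\tau_1>0$. Take any bounded schedule $\ttau$ for the second, with $m$ stops and
$\ttau_1=0$. Define
\[
\alpha_j=\min\{\tau_j,\ttau_j\},\quad \beta_j=\max\{\tau_j,\ttau_j\}\quad(j\le m),
\qquad \alpha_j=\tau_j\quad(m<j\le l).
\]
Both $\alpha$ and $\beta$ are strictly increasing sequences of bounded
$(\F_t)$-stopping times, with $\alpha_1=0$ and $\beta_1>0$. For $j\le m$, the pair
$(\alpha_j,\beta_j)$ is a rearrangement of $(\tau_j,\ttau_j)$, so
\[
\big(R_{\alpha_j}+\tilde R_{\beta_j}\big)-\big(R_{\tau_j}+\tilde R_{\ttau_j}\big)
=Z_{\alpha_j}-Z_{\tau_j}.
\]
Since $Z$ is a supermartingale and $\alpha_j\le\tau_j$ are bounded stopping times,
optional sampling gives $\E Z_{\alpha_j}\ge\E Z_{\tau_j}$. Sum over $j$ and apply
Lemma~\ref{lem:verify} to each filter:
\[
J(\tau)+\tilde J(\ttau)\ \le\ J(\alpha)+\tilde J(\beta)\ \le\ Q(\pi,l,1)+Q(\tpi,m,2).
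\]
Taking the supremum over $\tau$ and $\ttau$ proves~\eqref{eq:exchange}. \qed

\medskip
For Remark~\ref{rem:ldep}, use the gap
$\rho^t(r_{l-j+1}'\pi_t-r_{m-j+1}'\tpi_t)$ for the $j$th stop. The middle term
of~\eqref{eq:super} becomes $\rho^t(\bar r_{l-j+1}'\pi_t-\bar r_{m-j+1}'\tpi_t)$.
This is nonnegative if $l=m$, and for all $l\ge m$ if
$\bar r_1\le\dots\le\bar r_L$.

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Monotone policy and nested structure:} By~\eqref{eq:exchange}, if
$\tpi\in S^m$, $\pi\ge_r\tpi$ and $l\ge m$, then $\pi\in S^l$. The choice $l=m$ is
part~A, and the choice $\pi=\tpi$ is part~C.

\medskip\noindent
\textbf{Connectedness:} For every belief $\pi$ and $0\le\gamma\le1$, the definition
of $\ge_r$ gives
\[
(1-\gamma)\pi+\gamma e_1\ \ge_r\ \pi\ \ge_r\ (1-\gamma)\pi+\gamma e_S .
\]
By part~A, $S^l$ contains the segment from each of its points to $e_1$, and $C^l$
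contains the segment from each of its points to $e_S$. Both sets are therefore
connected.

\medskip\noindent
\textbf{Switching curve:} The set $S^l$ is closed because $Q$ is continuous. If it
is nonempty, it thus meets each line $\mathcal L(e_1,\bar\pi)$ in a closed segment
ending at $e_1$. The other end of this segment defines $\gamma_l(\bar\pi)$. These
lines cover $\Pi$, which completes part~B.

\medskip\noindent
\textbf{Optimality:} This was proved in Lemma~\ref{lem:verify}. \qed

\end{document}
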